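# Faster than Root-$N$ Prediction Error Identification of LPV-MAX Models under White Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast prediction error minimization identifies a multivariable linear parameter-varying moving average model with exogenous inputs (LPV-MAX) whose inverse noise filter is stable almost surely, but not necessarily in mean square. We assume open-loop data, i.i.d. scheduling, Gaussian innovations, an input with a white component, and finite moments of all orders. The true system lies in the interior of a compact set of almost surely invertible models. We prove that the global minimizer of the $\ell_2$ loss estimates each linear function of the parameters with error $N^{-\rho+o_P(1)}$, where $\rho\ge1/2$ is given by moment indices of a random matrix product. Exponents above $1/2$ occur exactly when the inverse filter is exponentially unstable in mean square, and they can be arbitrarily large. The exponents are locally minimax optimal, and the usual normal and $\chi^2$ confidence regions remain asymptotically valid. In a scalar example, the estimate converges at rate $N$, whereas pseudo linear regression has no root-$N$ consistent fixed point.

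## I. Introduction

*Linear parameter-varying state-space* (LPV-SS) models are commonly identified in the innovation form

$$qx=A(p)x+B(p)u+K(p)e,\qquad y=C(p)x+D(p)u+e,\tag{1}$$

where $q$ is the forward shift, $u$ is the input, $y$ is the output, $e$ is white noise, and the matrices are affine in the scheduling signal $p$. Cox and Tóth [1] proposed to estimate a finite impulse response form of (1) by *prediction error minimization* (PEM) and to realize (1) afterwards. This form is a *moving average with exogenous inputs* (MAX) model. They take $p$ to be white and analyse the limit $V_\infty$ of the loss function.

That limit is informative only if it is finite near the true system. The prediction error is the output of the inverse noise filter, whose state is propagated by $A(p)-K(p)C(p)$. For random $p$, this filter can forget its initial state exponentially fast with probability one and still be unstable in mean square. Consider

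$$y(t)=e(t)+\theta_0\,p(t)e(t-1),\tag{2}$$

with standard Gaussian $p$ and $e$, and $1<\theta_0<1.88$. The data have moments of all orders and the predictor recovers $e$, but $V_\infty$ is infinite on a punctured neighbourhood of $\theta_0$. What does PEM do for such systems?

The closest results fall into three groups:

1. Consistency and prediction error bounds for PEM are known under stability conditions, e.g., [2], [3]. For ARMA models with observed random regimes, root-$N$ normality is proven in [4]–[6] under moment conditions on the inverse filter (of order above eight in [6]).
2. Rates faster than root-$N$ are known when the noise has infinite variance [7], [8], and in other models with infinite Fisher information, e.g., [9].
3. Random linear recursions are known to produce power-law tails [10], [11], under non-arithmeticity conditions and, for matrices, positivity or irreducibility conditions.

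To our knowledge, the question above has not been addressed.

In this paper, we show that mean-square instability makes identification *faster*. Along rare stretches of the scheduling trajectory, the inverse filter amplifies model errors by a power of $N$, while the residual of the true model remains $e$. Under assumptions A1–A3 below, we obtain the exact rate exponent of every linear function of the parameters, for all orders and dimensions and without the extra conditions of item 3. We also prove asymptotic normality after normalization by the observed information. Unlike the classical result of this type [12], ours does not require a rescaled information matrix to converge.

Section II describes the inverse filter. Section III contains the main results, Theorems 8 and 9. Section IV expresses the exponents through the LPV-SS realization. Section V treats (2), including the pseudo linear regression used in [1], and Section VI concludes.

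## II. Inverse Filter Representation

Let $p(t)\in\mathbb R^{n_p}$ and $p_0\equiv1$. As in [1], the data-generating system is

$$y=\mathcal B_{\theta_0}u+(I+\mathcal H_{\theta_0})e,\qquad \mathcal H_\theta=\sum_{k=1}^{n_c}H_k(\theta,t)q^{-k},\tag{3}$$

$$H_k(\theta,t)=\sum_{i_0,\dots,i_k=0}^{n_p}\mathtt h_{i_0\cdots i_k}\,p_{i_0}(t)\cdots p_{i_k}(t-k).$$

The filter $\mathcal B_\theta$ has the same form, with lags $0,\dots,n_b$. The vector $\theta\in\mathbb R^d$ collects the free entries of the sub-Markov parameters; any of the entries may instead be fixed to zero. Both filters are linear in $\theta$.

Let $n=\max(n_b,n_c)$. Let $\mathbb X$ be the space of tuples $\xi=(\xi_\nu)$ with $\xi_\nu\in\mathbb R^{n_y}$, indexed by the strings $\nu$ of $1$ to $n$ characters from $\{0,\dots,n_p\}$. Define

$$C(p)\xi=\sum_ip_i\xi_i,\qquad (A(p)\xi)_\nu=\sum_ip_i\xi_{\nu i},\qquad (K_\theta(p))_\nu=\sum_ip_i\mathtt h_{\nu i},\tag{4}$$

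where undefined entries are zero. Form $B_\theta(p)$ from the process parameters in the same way as $K_\theta(p)$, and let $D_\theta(p)$ be the lag-zero coefficient of $\mathcal B_\theta$. Then $(A,B_\theta,C,D_\theta)$ realizes $\mathcal B_\theta$ and $(A,K_\theta,C,0)$ realizes $\mathcal H_\theta$. Any product of $n$ matrices $A(\cdot)$ vanishes. Put

$$F_\theta=A-K_\theta C,\qquad \Pi_k(\theta)=F_\theta(p(k))\cdots F_\theta(p(1)),\qquad\Pi_0=I.$$

The following assumptions are taken:

- **A1** The signal $p$ is i.i.d., with nonsingular covariance and finite moments of all orders.
- **A2** The model set $\Theta\subset\mathbb R^d$ is compact, $\theta_0$ is an interior point, and $\inf_{k\ge1}k^{-1}\mathbb E\log|\Pi_k(\theta)|<0$ for every $\theta\in\Theta$.

The last condition is almost sure exponential stability of the inverse filter.

We write $|\cdot|$ for Euclidean and operator norms. For a function $f$ of $\theta$, $|f|_\Theta$ is the sum of its supremum norm and its Lipschitz constant on $\Theta$. The constants $c>0$, $M<\infty$ and $\lambda\in(0,1)$ may change between occurrences.

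We repeatedly use a *compactness principle*. Suppose that a random function $f(x)$ is continuous on a compact set and that $\mathbb P(f(x)\ne0)>0$ for each $x$. Then $\mathbb P(|f(x)|>c)>c$ for one $c$ and all $x$. Indeed, this holds for each $x$ with some $c_x$, and by Fatou's lemma it persists in a neighbourhood of $x$.

**Lemma 1.** *For $\theta,\delta\in\mathbb R^d$, the causal filter $\mathcal G_{\theta,\delta}=(I+\mathcal H_\theta)^{-1}[\mathcal B_\delta\ \ \mathcal H_\delta]$ has the impulse response $G(t,t)=[D_\delta(p(t))\ \ 0]$ and*

$$G(t,\tau)=C(p(t))F_\theta(p(t-1))\cdots F_\theta(p(\tau+1))L_{\theta,\delta}(p(\tau)),\quad t>\tau,\tag{5}$$

*where $L_{\theta,\delta}=[B_\delta-K_\theta D_\delta\ \ K_\delta]$. Under A1, for all $\theta$ in a compact set and all $\xi$ and $\delta$,*

$$\mathbb P\Big(\max_{0\le k<n}|C(p(k+1))\Pi_k(\theta)\xi|\ge c|\xi|\Big)\ge c,\tag{6}$$

$$\mathbb P\Big(\max_{0\le k\le n}|G(k,0)|\ge c|\delta|\Big)\ge c.\tag{7}$$

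*Proof.* Realize both sides of $(I+\mathcal H_\theta)v=\mathcal B_\delta u+\mathcal H_\delta e$ by (4). The difference $\xi$ of the two states satisfies
$$v=C\xi+D_\delta u,\qquad q\xi=A\xi+B_\delta u+K_\delta e-K_\theta v,$$
which gives (5).

Suppose that the maximum in (6) vanishes almost surely. By induction on $k$, each $F_\theta$ in it can be replaced by $A$. The resulting expressions are linear combinations of the monomials $p_{i_0}(k+1)\cdots p_{i_k}(1)$ with coefficients $\xi_{i_0\cdots i_k}$. These monomials are linearly independent by A1, so $\xi=0$.

Consequently, if the maximum in (7) vanishes almost surely, then so do $D_\delta$ and $L_{\theta,\delta}$, and $\delta=0$. The compactness principle gives both bounds. ∎

The next argument is standard in GARCH theory, cf. [13].

**Lemma 2.** *Under A1–A2, there is an $s_0\in(0,1)$ such that $\mathbb E|\Pi_k|_\Theta^{s_0}\le M\lambda^k$.*

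*Proof.* Fix $\theta\in\Theta$ and $k$ with $\mathbb E\log|\Pi_k(\theta)|<0$. This expectation is the limit of $(\mathbb E|\Pi_k(\theta)|^s-1)/s$ as $s\downarrow0$, so $\mathbb E|\Pi_k(\theta)|^s<1$ for some $s\in(0,1)$. By dominated convergence, the same holds with the supremum over a small ball inside the expectation. Submultiplicativity and independence give exponential decay on that ball. A finite cover and Jensen's inequality extend it to $\Theta$.

For the Lipschitz constant, telescope $\Pi_k(\theta)-\Pi_k(\theta')$ into $k$ terms. Each is a product of three independent factors, the middle one being $F_\theta-F_{\theta'}$. ∎

From now on, an omitted $\theta$ means $\theta_0$. A subspace $U\subseteq\mathbb X$ is *invariant* if $F(\pi)U\subseteq U$ for all $\pi$ in the support of $p(0)$. Its *index* is

$$\alpha(U)=\sup\big\{s>0:\ \mathbb E\big|\Pi_k|_U\big|^s\to0\big\}\in[s_0,\infty].$$

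For $s<\alpha(U)$, the decay is exponential by submultiplicativity. The index of a quotient of invariant subspaces is defined through the induced maps. We have

$$\alpha(U+U')=\min\{\alpha(U),\alpha(U')\},\qquad \alpha(U)=\min\{\alpha(U'),\alpha(U/U')\}\ \text{ if }U'\subseteq U.\tag{8}$$

The first rule is immediate. For the second, $\Pi_k|_U$ is block triangular. Its off-diagonal block is a sum of $k$ products of three independent factors: a product on $U'$, one off-diagonal block of $F$, and a product on $U/U'$.

The index also bounds the probability of a large amplification from below:

**Lemma 3.** *Assume A1–A2. Let $0<a<s$, and let $Y$ be the largest invariant subspace with $\alpha(Y)>a$. Then, for all $\xi\in\mathbb X$ and $x\ge2$,*

$$\mathbb P\Big(\max_{0\le k\le M\log x}|\Pi_k\xi|\ge x\operatorname{dist}(\xi,Y)\Big)\ge cx^{-s}.$$

*Proof.* See the Appendix. ∎

## III. Identification of a MAX Model

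### A. Problem setting

The remaining assumption concerns the noise and the input:

- **A3** The noise $e$ is i.i.d. $\mathcal N(0,\Sigma_e)$ with $\Sigma_e$ nonsingular. The input, if present, is $u=r+w$, where $w$ is i.i.d. with nonsingular covariance and $\sup_t\mathbb E(|r(t)|+|w(t)|)^k<\infty$ for all $k$. The processes $e,p,r,w$ are mutually independent.

Given $\{u(t),p(t),y(t)\}_{t=1}^N$, the prediction error is computed from

$$\varepsilon_\theta=y-C\hat x-D_\theta u,\qquad q\hat x=A\hat x+B_\theta u+K_\theta\varepsilon_\theta,\qquad\hat x(1)=0.$$

For signals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $\ell_2$ inner product and norm on $\{1,\dots,N\}$. The estimate $\hat\theta$ is any measurable global minimizer over $\Theta$ of the loss $V_N(\theta)=\|\varepsilon_\theta\|^2/N$ used in [1].

For a direction $\delta\in\mathbb R^d$, let $U_\delta$ be the smallest invariant subspace that almost surely contains the range of $L_{\theta_0,\delta}(p(0))$. For $\delta$ and for a row vector $\ell\ne0$, define

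$$\rho(\delta)=\max\Big\{\frac12,\frac1{\alpha(U_\delta)}\Big\},\qquad\rho^*(\ell)=\min\{\rho(\delta):\ell\delta\ne0\}.\tag{9}$$

Since $U_{\delta+\delta'}\subseteq U_\delta+U_{\delta'}$, the nonempty sublevel sets of $\rho$ form a chain of subspaces by (8). In the proofs, we use coordinates in a basis $\delta^1,\dots,\delta^d$ adapted to this chain. With $\rho_i=\rho(\delta^i)$, we have

$$\rho(\delta)=\max_{\delta_i\ne0}\rho_i\quad(\delta\ne0),\qquad\rho^*(\ell)=\min_{\ell_i\ne0}\rho_i.$$

Put $\Lambda=\operatorname{diag}(N^{\rho_1},\dots,N^{\rho_d})$.

Let $z=(u,e)$. With $\delta=\theta-\theta_0$, equation (3) gives

$$\varepsilon_\theta=e-v_\theta+\zeta_\theta,\qquad v_\theta=\mathcal G_{\theta,\delta}z,\qquad\zeta_\theta(t)=C(p(t))\Pi_{t-1}(\theta)x_\theta.\tag{10}$$

Here $x_\theta$ is the state at time $1$ of the predictor started in the infinite past. By Lemma 2, the series involved converge absolutely, $|x|_\Theta$ is finite, and $|\zeta(t)|_\Theta$ decays exponentially, all almost surely.

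Define $\Psi\delta=\mathcal G_{\theta_0,\delta}z$ and

$$R=\sum_{t=1}^N\Psi(t)^\top\Psi(t),\qquad Q=\sum_{t=1}^N\Psi(t)^\top\Sigma_e\Psi(t),\qquad S=\sum_{t=1}^N\Psi(t)^\top e(t).$$

Their normalized versions are $\tilde R=\Lambda^{-1}R\Lambda^{-1}$, $\tilde Q=\Lambda^{-1}Q\Lambda^{-1}$ and $\tilde S=\Lambda^{-1}S$.

We write $a_N\prec b_N$ if $\mathbb P(|a_N|>N^\eta b_N)\to0$ for every $\eta>0$. The expectation given $(p,u)$ is denoted by $\mathbb E_e$. A signal is *predictable* if its value at time $t$ is a function of $p$, $u$ and $\{e(\tau)\}_{\tau<t}$.

### B. Growth of the information

Let $\mathcal E_{\theta,\delta}=(I+\mathcal H_\theta)^{-1}\mathcal H_\delta$ be the noise block of $\mathcal G_{\theta,\delta}$. Abbreviate $\mathcal E_i=\mathcal E_{\theta_0,\delta^i}$ and $\mathcal G_i=\mathcal G_{\theta_0,\delta^i}$. For $J=(i_1,\dots,i_m)$, define

$$X_J=\mathcal E_{i_1}\cdots\mathcal E_{i_{m-1}}\mathcal G_{i_m}z,\qquad\rho_J=\max_j\rho_{i_j},\qquad\delta_J=\prod_j\delta_{i_j}.$$

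Let $X_{J,\theta}$ be the same signal with the leftmost filter taken at $\theta$. All these signals are predictable. The next lemma shows that composing filters gives the *maximum* of their exponents rather than the sum, which will allow us to linearize the loss.

**Lemma 4.** *Under A1–A3, for every $J$ and $k\ge2$,*

$$(\mathbb E_e\|X_J\|^k)^{1/k}\prec N^{\rho_J},\qquad(\mathbb E_e\langle X_J,e\rangle^2)^{1/2}\prec N^{\rho_J}.$$

*This remains true if uniformly bounded deterministic time-varying gains are inserted between the filters. Moreover, $\sup_t\mathbb E|X_{J,\cdot}(t)|_\Theta^{s_0}<\infty$. Hence the supremum and the Lipschitz constant of $\theta\mapsto X_{J,\theta}$ in $\|\cdot\|$ are $\prec N^{1/s_0}$.*

*Proof.* Fix $s<1/\rho_J$, so that $s<2$. The impulse response $T(t,\tau)$ of the composed filter is a sum over the polynomially many chains $t=t_0\ge\dots\ge t_m=\tau$.

By (5), each term is bounded by a polynomial in $|p(t_0)|,\dots,|p(t_m)|$ times $m$ norms of matrix products. The $j$-th product is restricted to $U_{\delta^{i_j}}$ and involves only the times strictly between $t_j$ and $t_{j-1}$. These $m+1$ factors are independent, so $\mathbb E|T(t,\tau)|^s\le M\lambda^{t-\tau}$.

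It follows that $\bar X(t)=\sum_\tau|T(t,\tau)|(1+|u(\tau)|)$ has a bounded $s$-th moment, and
$$\|\bar X\|^s\le\sum_{t=1}^N\bar X(t)^s=O_P(N).$$
Minkowski's inequality gives $(\mathbb E_e\|X_J\|^k)^{1/k}\le M\|\bar X\|$. Predictability gives $\mathbb E_e\langle X_J,e\rangle^2\le|\Sigma_e|\,\mathbb E_e\|X_J\|^2$. Now let $s\uparrow1/\rho_J$.

Bounded gains change only the constants. The last claims follow from the same argument with $s=s_0$ and Lemma 2. ∎

The matching lower bound combines Lemma 3 with a block small-ball argument in the spirit of [14].

**Lemma 5.** *Assume A1–A3 and let $0<\eta<1/2$. With probability tending to one,*

1. *$\|\mathcal G_{\theta,\delta}z\|\ge c\sqrt N|\delta|$ for all $\theta\in\Theta$ and all $\delta$;*
2. *$\|\Psi\delta\|\ge N^{-\eta}|\Lambda\delta|$ for all $\delta$.*

*Proof.* Fix $\theta$ and $\delta$. Suppose that $\mathbb P(\max_{0\le k<b}|G(k,0)|\ge h)\ge\beta$ for some $b\le N$. We claim that

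$$\mathbb P\big(\|\mathcal G_{\theta,\delta}z\|^2<ch^2\beta N/b\big)\le\exp(-c\beta N/b).\tag{11}$$

The vector $\varsigma(\tau)=(w(\tau),e(\tau))$ has nonsingular covariance. Apply the compactness principle to the difference of two independent copies of it. This gives $\mathbb P(|a^\top\varsigma(\tau)+a_0|\ge c)\ge c$ for all unit vectors $a$ and scalars $a_0$.

Take $\lfloor N/b\rfloor$ consecutive blocks of length $b$ in $\{1,\dots,N\}$. Consider the block starting at $\tau$, and condition on $r$ and on the past. With probability at least $\beta$, the block contains a time $t$, determined by $p$, with $|G(t,\tau)|\ge h$. Given everything except $\varsigma(\tau)$, the output at that time is $G(t,\tau)\varsigma(\tau)$ plus a constant.

Thus each block contains an output of size at least $ch$ with conditional probability at least $c\beta$. The number of such blocks dominates a binomial variable, and Chernoff's bound gives (11).

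For part 1, use (7) in (11), with $b=n+1$. Take a union bound over a net of mesh $N^{-1-1/s_0}$ in $\Theta\times\{|\delta|=1\}$. This net has polynomial size, and Lemma 4 controls the points outside it.

For part 2, fix $\delta$ with $|\Lambda\delta|=1$, and choose $i$ with $N^{\rho_i}|\delta_i|\ge d^{-1/2}$. If $\rho_i=1/2$, then (7) and (11) give $\|\Psi\delta\|\ge c$, except with probability $e^{-cN}$.

Otherwise, take $a=1/\rho_i<2$, $s>a$ and $Y$ as in Lemma 3. The range of $L_{\theta_0,\delta'}(p(0))$ lies almost surely in $Y$ only if $\rho(\delta')<\rho_i$, which implies $\delta'_i=0$. Apply the compactness principle modulo these $\delta'$. With probability at least $c$, some column of $L_{\theta_0,\delta}(p(0))$ then has distance at least $c|\delta_i|$ from $Y$.

Apply Lemma 3 to that column, and apply (6) from the first passage time onwards. For $x=N^{(1-\kappa)/s}$ with $0<\kappa<1$, the hypothesis of (11) holds with

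$$h=cx|\delta_i|,\qquad\beta=cN^{\kappa-1},\qquad b=O(\log N).$$

Choose $s$ and $\kappa$ such that $(1-\kappa)/s>\rho_i-\eta/2$. Then $\|\Psi\delta\|\ge cN^{-\eta/2}$, except with probability $\exp(-cN^\kappa/\log N)$. The constants are uniform in $\delta$. Since $\|\Psi\Lambda^{-1}\|\prec1$ by Lemma 4, a union bound over a $1/N$-net of the unit vectors $\Lambda\delta$ completes the proof. ∎

In particular, $\tilde R$, $\tilde Q$, their inverses and $\tilde S$ are all $\prec1$.

### C. Global minimum

As $V_\infty$ may be infinite, we localize $\hat\theta$ by an offset martingale inequality, cf. [15], instead of a law of large numbers.

**Theorem 6.** *Under A1–A3, the error $\hat\delta=\hat\theta-\theta_0$ satisfies $|\Lambda\hat\delta|\prec1$, and $\|\Psi(\hat\delta-R^{-1}S)\|\to0$ in probability.*

*Proof.* By Lemma 4 and the Borel–Cantelli lemma, $|e(t)-v(t)|_\Theta$ grows at most polynomially. Hence the contribution of $\zeta$ to $NV_N$ has a Lipschitz constant that is bounded in $N$. Uniformly on $\Theta$,

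$$N\big(V_N(\theta)-V_N(\theta_0)\big)=\|v_\theta\|^2-2\langle v_\theta,e\rangle+O_P(1)|\delta|.\tag{12}$$

For predictable $v$ and $\mu,x>0$, the Gaussian exponential supermartingale gives

$$\mathbb P\big(\langle v,e\rangle\ge\tfrac12\mu|\Sigma_e|\,\|v\|^2+x/\mu\big)\le e^{-x}.\tag{13}$$

Use (13) with $\mu=1/(2|\Sigma_e|)$ and $x=M\log N$ on a net of mesh $N^{-1-2/s_0}$ in $\Theta$. By Lemma 4,
$$\langle v_\theta,e\rangle\le\tfrac14\|v_\theta\|^2+O_P(\log N)$$
uniformly on $\Theta$. As (12) is nonpositive at $\hat\theta$, we get $\|v_{\hat\theta}\|\prec1$. Part 1 of Lemma 5 then gives $|\hat\delta|\prec N^{-1/2}$.

The resolvent identity reads $\mathcal G_{\theta,\delta}=\mathcal G_{\theta_0,\delta}-\mathcal E_{\theta,\delta}\mathcal G_{\theta_0,\delta}$. Iterating it yields $v_\theta=\Psi\delta+\omega(\delta)$, where

$$\omega(\delta)=\sum_{2\le|J|\le m}(-1)^{|J|-1}\delta_JX_J+(-1)^m\sum_{|J|=m+1}\delta_JX_{J,\theta}.\tag{14}$$

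Fix $m\ge8+4/s_0$ and let $|\delta|\le N^{-1/4}$. In the first sum, $|\delta_J|N^{\rho_J}\le N^{-1/4}|\Lambda\delta|$. The second sum has norm $\prec N^{-2}|\delta|$ and Lipschitz constant $\prec N^{-2}$. Lemma 4 and $\|e\|\prec\sqrt N$ therefore give, uniformly on this ball,

$$\|\omega(\delta)\|+|\langle\omega(\delta),e\rangle|\prec N^{-1/4}|\Lambda\delta|.\tag{15}$$

Together with $\|v_{\hat\theta}\|\prec1$ and part 2 of Lemma 5, this proves $|\Lambda\hat\delta|\prec1$.

On the ellipsoid $\Omega_N=\{|\Lambda\delta|\le N^{1/16}\}$, (15) shows that (12) equals $\delta^\top R\delta-2\delta^\top S+o_P(1)$ uniformly. With probability tending to one, both $\hat\delta$ and $R^{-1}S$ lie in $\Omega_N$. Also, $\theta_0+\Omega_N\subset\Theta$ for large $N$. Comparing the loss at these two points proves the second claim. ∎

For later use, differentiating the monomials in (14) gives, uniformly on $\Omega_N$,

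$$\|\omega(\delta)-\omega(\delta')\|\prec N^{-1/4}|\Lambda(\delta-\delta')|.\tag{16}$$

### D. Rate of convergence

The matrix $\tilde R$ need not converge, and it depends on the same noise as $\tilde S$. The next lemma shows that this dependence is negligible. Below, $Z\sim\mathcal N(0,1)$.

**Lemma 7.** *Assume A1–A3. Let $b=b_N$ be deterministic unit vectors, let $\Xi=(\tilde R,\tilde Q)$, and let $a(\Xi)$ be either*

$$\tilde Q^{-1/2}b\qquad\text{or}\qquad\tilde R^{-1}b\,\big(b^\top\tilde R^{-1}\tilde Q\tilde R^{-1}b\big)^{-1/2}.$$

*For all bounded $C^1$ functions $\varphi,\chi$ with bounded derivatives,*

$$\mathbb E\big[\chi(\Xi)\big(\varphi(a(\Xi)^\top\tilde S)-\mathbb E\varphi(Z)\big)\big]\to0.$$

*Proof.* See the Appendix. ∎

Let $\hat\Psi=-\partial\varepsilon_\theta/\partial\theta$ at $\hat\theta$, and let $\hat\Sigma_e=N^{-1}\sum_t\varepsilon_{\hat\theta}(t)\varepsilon_{\hat\theta}(t)^\top$. Form $\hat R$ and $\hat Q$ from these quantities. Then $\hat P=\hat R^{-1}\hat Q\hat R^{-1}$ is the usual PEM covariance estimate.

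**Theorem 8.** *Under A1–A3, for every $\ell\ne0$,*

$$\hat\delta^\top\hat P^{-1}\hat\delta\Rightarrow\chi^2_d,\qquad\frac{\ell\hat\delta}{(\ell\hat P\ell^\top)^{1/2}}\Rightarrow\mathcal N(0,1),\tag{17}$$

*and*

$$|\ell(\hat\theta-\theta_0)|=N^{-\rho^*(\ell)+o_P(1)}.\tag{18}$$

*Proof.* First replace $\hat\delta$ by $R^{-1}S$ and $\hat P$ by $P=R^{-1}QR^{-1}$. The first statistic becomes $|\tilde Q^{-1/2}\tilde S|^2$, and its limit follows from Lemma 7 and the Cramér–Wold device. The second statistic is the second case of Lemma 7, with $b$ proportional to $\Lambda^{-1}\ell^\top$.

As quadratic forms, $cR\le P^{-1}\le MR$. By Theorem 6, we may therefore restore $\hat\delta$.

Next, (10) and (16) give $\|(\hat\Psi-\Psi)\Lambda^{-1}\|\prec N^{-1/4}$. Since $\|\varepsilon_{\hat\theta}-e\|\prec1$, we also have $\hat\Sigma_e-\Sigma_e\prec N^{-1/2}$. Hence $\Lambda(\hat P-P)\Lambda\prec N^{-1/4}$, whereas $\Lambda P\Lambda$ and its inverse are $\prec1$. Thus $\hat P=(1+o_P(1))P$ as quadratic forms, which proves (17).

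Finally,
$$\ell\hat P\ell^\top=N^{o_P(1)}|\ell\Lambda^{-1}|^2=N^{-2\rho^*(\ell)+o_P(1)},$$
so the second limit in (17) implies (18). ∎

The statistics in (17) do not depend on the choice of coordinates. Confidence regions can therefore be computed without knowing the exponents.

The exponents cannot be improved:

**Theorem 9.** *Assume A1–A3, and let $\ell\ne0$ and $\eta>0$. There is a sequence $\theta_N\to\theta_0$ such that every estimator $T_N$ satisfies*

$$\liminf_{N\to\infty}\ \max_{\theta\in\{\theta_0,\theta_N\}}\mathbb P_\theta\big(|T_N-\ell\theta|\ge N^{-\rho^*(\ell)-\eta}\big)\ge\tfrac12.$$

*Proof.* Choose $i$ with $\ell_i\ne0$ and $\rho_i=\rho^*(\ell)$. Set $\delta=\theta_N-\theta_0=2N^{-\rho_i-\eta}\delta^i/\ell_i$. By Lemma 4 and (15), $\|v_{\theta_N}\|\to0$ in probability.

Reveal to the estimator the entire signals $p$ and $u$, as well as $e(t)$ for $t\le0$. Their joint law does not depend on $\theta$. Given them, $y(1),\dots,y(N)$ are related to the correctly initialized residuals by a triangular map with unit Jacobian.

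Under $\theta_0$, these residuals for the model $\theta_N$ equal $e-v^+$, where

$$v^+=(I+\mathcal H_{\theta_N})^{-1}\mathbf 1_{t\ge1}(\mathcal B_\delta u+\mathcal H_\delta e).$$

Lemma 2 gives $\|v^+-v_{\theta_N}\|=O_P(|\delta|)$. The log-likelihood ratio is
$$\langle\Sigma_e^{-1}v^+,e\rangle-\tfrac12\|\Sigma_e^{-1/2}v^+\|^2.$$
It tends to zero in probability, by (13) applied to $\pm\Sigma_e^{-1}v^+$ with $\mu$ large. So the total variation distance between the two laws tends to zero. Since $|\ell\delta|=2N^{-\rho^*(\ell)-\eta}$, the claim follows. ∎

## IV. LPV-SS Realization

Let $U_0$ be the smallest invariant subspace that almost surely contains the range of $K_{\theta_0}(p(0))$. Modulo that range, $F$ equals $A$. Hence $U_0$ is the reachable subspace of $(A,K_{\theta_0})$, and restricting (4) to it gives a minimal LPV-SS realization of the noise model. Let $\bar F$ be the matrix $A-KC$ of this realization, and put $\alpha=\alpha(U_0)$.

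**Theorem 10.** *Assume A1–A3.*

1. *The largest exponent is $\max_\ell\rho^*(\ell)=\max\{1/2,1/\alpha\}$. It exceeds $1/2$ if and only if $\mathbb E[\bar F(p(0))\otimes\bar F(p(0))]$ has spectral radius greater than one.*
2. *Suppose that $\alpha<2$, that $U_0$ has no nonzero proper invariant subspace, and that $\det H_{n_c}(\theta_0,t)\ne0$ almost surely. Then $\rho^*(\ell)=1/\alpha$ for every $\ell\ne0$ involving only noise parameters. If also $n_b<n_c$, this holds for every $\ell\ne0$.*

*Proof.* On $\mathbb X/U_0$, every product of $n$ matrices $F$ vanishes. By (8), $\alpha(\mathbb X)=\alpha$, so $\alpha(U_\delta)\ge\alpha$ for all $\delta$. Equality holds when $\delta$ is the noise part of $\theta_0$, because then $U_\delta=U_0$.

The function $\gamma(s)=\lim_kk^{-1}\log\mathbb E|\Pi_k|_{U_0}|^s$ takes values in $[-\infty,\infty)$, is convex by Hölder's inequality, and is negative at $s_0$. The value $\gamma(2)$ is the logarithm of the stated spectral radius. If $\gamma(2)\le0$, convexity gives $\alpha\ge2$. If $\gamma(2)>0$, convexity on $[s,3]$ gives $\gamma(s)>0$ for $s<2$ close to $2$, so $\alpha<2$. This proves part 1.

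For part 2, let $\rho(\delta)<1/\alpha$. Then $U_\delta$ does not contain $U_0$, so $U_\delta\cap U_0=\{0\}$. Thus $U_\delta$ embeds in $\mathbb X/U_0$, and $\mathcal G_{\theta_0,\delta}$ has a finite impulse response. Now use

$$(I+\mathcal H_{\theta_0})\mathcal G_{\theta_0,\delta}=[\mathcal B_\delta\ \ \mathcal H_\delta].$$

If a block of $\mathcal G_{\theta_0,\delta}$ has largest nonzero lag $k$, then the left side has a nonzero coefficient at lag $n_c+k$. For the noise block, $k\ge1$, so this is impossible and $\mathcal H_\delta=0$. If $n_b<n_c$, the same argument gives $\mathcal B_\delta=0$. In either case $\ell\delta=0$, and (9) gives the claim. ∎

The two structural conditions in part 2 hold whenever $n_y=n_c=1$, $\mathcal H_{\theta_0}\ne0$ and $p(0)$ has a density. Indeed, $H_1$ is then a nonzero polynomial, and for $0\ne\xi\in U_0$ the vectors $\bar F(\pi)\xi=-K_{\theta_0}(\pi)C(\pi)\xi$ span $U_0$.

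If the state dimension is known and a nonsingular Hankel minor of that size is fixed, the Ho–Kalman matrices are locally smooth functions of the sub-Markov parameters [16]. Under part 2, the matrices $A_i,K_i,C_i$ of the noise model are then recovered, up to a state transformation, with error $\prec N^{-1/\alpha}$.

## V. Example

Consider (2) with its single free parameter. Here $\bar F=-\theta_0p$. Invertibility as in A2 means $|\theta|<\bar\theta=(2e^{\gamma_E})^{1/2}\approx1.887$, where $\gamma_E$ is Euler's constant. Let $1<\theta_0<\bar\theta$, and let $\Theta\subset(-\bar\theta,\bar\theta)$ be a compact interval with $\theta_0$ in its interior. The index is the positive solution of

$$\mathbb E|\theta_0p(0)|^\alpha=\pi^{-1/2}(2\theta_0^2)^{\alpha/2}\,\Gamma\big(\tfrac{\alpha+1}2\big)=1.$$

It decreases from $2$ to $0$ as $\theta_0$ increases from $1$ to $\bar\theta$, so every exponent above $1/2$ occurs.

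The expected stationary loss is $V_\infty(\theta)=1+\sum_{k\ge0}(\theta-\theta_0)^2\theta^{2k}$. Apart from the point $\theta_0$, it is finite only for $|\theta|<1$, and there it is minimized at the wrong value $1/\theta_0$.

In [1], the estimate is computed by *pseudo linear regression* (PLR). The fixed points of unregularized PLR solve

$$\sum_{t=1}^Np(t)\varepsilon_\theta(t-1)\varepsilon_\theta(t)=0,\qquad\varepsilon_\theta(0)=0.\tag{19}$$

**Theorem 11.** *In this example:*

1. *$N^{1/\alpha}(\hat\theta-\theta_0)\Rightarrow Z/\sqrt W$, where $W$ is a positive strictly $\alpha/2$-stable variable independent of $Z$.*
2. *If $\alpha<4/3$, then with probability at least $1/2-o(1)$, equation (19) has no solution with $|\theta-\theta_0|\le N^{-1/4}$.*

*Proof.* The signal $\xi=e-\theta_0\Psi$ satisfies $\xi(t)=e(t)-\theta_0p(t)\xi(t-1)$. Given the past, it is $\mathcal N(0,1+\theta_0^2\xi(t-1)^2)$. So $\xi$ is a stationary ARCH(1) process with Gaussian innovations and tail index $\alpha<2$. For such a process, $N^{-2/\alpha}\|\xi\|^2$ converges in law to a positive strictly $\alpha/2$-stable variable [17, Sec. 4].

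Since $\|e\|=O_P(\sqrt N)$, the same holds for $\tilde R$. Part 1 now follows from Theorem 6 and Lemma 7, which includes the asymptotic independence.

For part 2, put $f(t)=\theta_0p(t)e(t-1)$. Multiplied by $\theta$, the left side of (19) is

$$\langle y-\varepsilon_\theta,\varepsilon_\theta\rangle=\langle f,e\rangle+\langle v_\theta,e\rangle-\langle v_\theta,f\rangle-\|v_\theta\|^2+O_P(1).\tag{20}$$

Write $X_k$ for $X_J$ with $|J|=k$, and put $X_0=e$. Then $X_k(t)=p(t)(X_{k-1}-\theta_0X_k)(t-1)$, so

$$\langle X_k,f\rangle=\theta_0\sum_tp(t)^2e(t-1)\,(X_{k-1}-\theta_0X_k)(t-1).$$

The term containing $X_0$ is $O_P(N)$. The other terms are martingales given $p$. They are $\prec N^{1/\alpha}$ by Lemma 4 and $\max_{t\le N}p(t)^2\prec1$.

Let $|\delta|\le N^{-1/4}$ and $x=N^{1/\alpha}|\delta|$, and fix a small $\eta>0$. By (14), (15) and Lemma 5, with probability tending to one, (20) is uniformly at most

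$$\langle f,e\rangle+O_P(1)+N^\eta(1+N^{1-1/\alpha})x-N^{-\eta}x^2.$$

The last two terms together are at most $N^{3\eta}(1+N^{1-1/\alpha})^2$. This is $o(\sqrt N)$ for $\alpha<4/3$ and $\eta$ small. Since $\langle f,e\rangle/\sqrt N\Rightarrow\mathcal N(0,\theta_0^2)$, expression (20) is negative on the whole interval with probability at least $1/2-o(1)$. ∎

For $\theta_0=\sqrt{\pi/2}$, we have $\alpha=1$, and $W$ is distributed as a multiple of $Z^{-2}$. Thus $N(\hat\theta-\theta_0)$ converges in law to a multiple of the product of two independent standard Gaussian variables. On the same data, no choice of PLR fixed points is even root-$N$ consistent.

## VI. Conclusions

Under i.i.d. scheduling, Gaussian noise and open-loop excitation, almost sure invertibility of the model set suffices for PEM identification of LPV-MAX models. Each linear function of the parameters is estimated with the exponent (9), this exponent is locally minimax optimal, and the standard confidence regions remain valid. Exponential mean-square instability of the inverse filter is exactly the condition for an exponent above $1/2$.

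The results concern the global minimizer of the loss, and they determine the deterministic rate only up to a factor $N^{o_P(1)}$, except in the example. We give no algorithm for computing this minimizer, and the example shows that pseudo linear regression cannot serve as one in general. Correlated scheduling and infinite impulse responses are not covered.

## Appendix

### Proof of Lemma 3

We work in $\mathbb X/Y$ with the norm $\operatorname{dist}(\cdot,Y)$, and may assume that this space is nonzero. By (8) and the maximality of $Y$, each of its nonzero invariant subspaces has index at most $a$.

Fix $s'\in(a,s)$ and consider the subspace

$$U=\Big\{\xi\in\mathbb X/Y:\ \mathbb E\sup_{k\ge0}|\Pi_k\xi|^{s'}<\infty\Big\}.$$

For $\xi\in U$, conditioning on $p(1)$ shows that $F(p(1))\xi\in U$ almost surely. By continuity, $U$ is invariant. Since $\Pi_k\to0$ almost surely, dominated convergence on a basis of $U$ gives $\alpha(U)\ge s'>a$. Hence $U=\{0\}$.

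For each unit vector $\xi$, there must then be an $x_\xi\ge2$ and a finite $k_\xi$ such that

$$\mathbb P\Big(\max_{k\le k_\xi}|\Pi_k\xi|>x_\xi\Big)>x_\xi^{-s}.$$

Otherwise, the supremum would have a finite moment of order $s'$. By Fatou's lemma, the same pair $(x_\xi,k_\xi)$ works in a neighbourhood of $\xi$. By compactness, finitely many pairs suffice, with $x_\xi\le\bar x$ and $k_\xi\le\bar k$.

Define
$$f_m(x)=\inf_{|\xi|=1}\mathbb P\Big(\max_{0\le k\le m\bar k}|\Pi_k\xi|\ge x\Big).$$
We show by induction on $m$ that $f_m(x)\ge(\bar xx)^{-s}$ for $1/\bar x\le x\le2^m$.

For $x\le1$, we have $f_m(x)=1$, which also settles $m=0$. For $1<x\le2^m$, stop at the first passage above $x_\xi$. The subsequent scheduling samples are independent of the past, so the probability for $\xi$ is at least

$$x_\xi^{-s}f_{m-1}(x/x_\xi)\ge(\bar xx)^{-s}.$$

Taking $m=\lceil\log_2x\rceil$ proves the lemma. ∎

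### Proof of Lemma 7

We use Stein's method with Gaussian integration by parts, as in [18]. For bounded continuous $\varphi$, the equation $f'(x)-xf(x)=\varphi(x)-\mathbb E\varphi(Z)$ has a solution with $f$ and $f'$ bounded [18, Ch. 3].

On $\{1,\dots,N\}$, write $e=\Sigma_e^{1/2}g$ with $g$ standard Gaussian, and put $\phi_i=N^{-\rho_i}\Sigma_e^{1/2}\mathcal G_iz$. Then $\tilde S_i=\langle\phi_i,g\rangle$ and $\tilde Q_{ij}=\langle\phi_i,\phi_j\rangle$.

Each $\phi_j$ is an affine vector field in $g$, and its divergence is zero by predictability. Let $\partial_j$ denote differentiation in $g$ along $\phi_j$. For $C^1$ functions $h$ that grow polynomially together with their derivatives, we therefore have

$$\mathbb E_e[\tilde S_jh]=\mathbb E_e[\partial_jh].\tag{21}$$

Moreover,

$$\partial_j\phi_i=N^{-\rho_i-\rho_j}\,\Sigma_e^{1/2}\,\mathcal E_i\,\mathbf 1_{[1,N]}\Sigma_e\,\mathcal G_jz.$$

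Note that $\max(\rho_i,\rho_j)-\rho_i-\rho_j\le-1/2$. By Lemma 4, with respect to $\mathbb E_e$:

- every $L^k$ norm of $\Xi$ is $\prec1$, and every $L^k$ norm of $\partial_j\Xi$ is $\prec N^{-1/2}$;
- the $L^2$ norm of $\tilde S$ is $\prec1$, and that of $\langle\partial_j\phi_i,g\rangle$ is $\prec N^{-1/2}$.

For a small $\kappa>0$, let $\bar a=a(\tilde R+N^{-\kappa}I,\tilde Q+N^{-\kappa}I)$ and $T=\bar a^\top\tilde S$. Both $\bar a$ and its derivative in $\Xi$ are bounded by a fixed polynomial in $N^\kappa$ and $|\Xi|$.

Apply (21) to $h=\chi(\Xi)\bar a_jf(T)$ and sum over $j$, using $\partial_j\tilde S_i=\tilde Q_{ij}+\langle\partial_j\phi_i,g\rangle$. This gives

$$\mathbb E_e[\chi Tf(T)]=\mathbb E_e[\chi f'(T)\,\bar a^\top\tilde Q\bar a]+\mathbb E_e[\Delta],$$

where

$$\Delta=f(T)\sum_j\partial_j(\chi\bar a_j)+\chi f'(T)\sum_{i,j}\bar a_j\big((\partial_j\bar a_i)\tilde S_i+\bar a_i\langle\partial_j\phi_i,g\rangle\big).$$

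By Hölder's inequality, $\mathbb E_e|\Delta|\prec N^{M\kappa-1/2}$, with $M$ independent of $\kappa$. For small $\kappa$, this tends to zero in probability.

Next, $\bar a^\top\tilde Q\bar a=1-N^{-\kappa}|\bar a|^2$ lies in $[0,1]$. It tends to one in probability, since $|\bar a|^2\le|\tilde Q^{-1}|\prec1$. Hence $\mathbb E_e[\chi(\varphi(T)-\mathbb E\varphi(Z))]\to0$ in probability. This quantity is bounded, so its expectation also tends to zero.

Finally, $\tilde R$, $\tilde Q$ and their inverses are $\prec1$, so $|\bar a-a(\Xi)|\prec N^{-\kappa}$. Therefore $T-a(\Xi)^\top\tilde S\to0$ in probability, which proves the lemma. ∎
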